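# Slopes of Vector-Valued Functions on Metric Spaces and Finite Representability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask when Rademacher's theorem on a metric measure space passes from Lipschitz functions with values in a Banach space $Y$ to those with values in another Banach space $Z$. Suppose that $Y\neq\{0\}$ is superreflexive and that $\ell_p(Y)$ is crudely finitely representable in $Y$ for some $p\in[1,\infty)$. We prove that the passage is possible on every space if and only if $Z$ is crudely finitely representable in $Y$, and that one compact doubling space excludes all other $Z$. Superreflexivity cannot be weakened to reflexivity: there is a reflexive space of type 2 from which the theorem passes to every space with the Radon–Nikodým property. The proofs rest on a comparison of local and nonlocal slopes.

*2020 Mathematics Subject Classification.* 30L99, 46B07, 46G05, 49J52.

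*Key words.* Slope, scalarization, Lipschitz differentiability space, finite representability, superreflexivity.

## 1. Introduction

Slopes are the basic first-order objects of variational analysis on metric spaces. In their work on error bounds, Bednarczuk and Kruger [6] defined local and nonlocal slopes for functions with values in a normed space. One would like to know when such slopes can be recovered from scalar ones, and how this depends on the range.

For Lipschitz functions and up to null sets, this leads to Rademacher's theorem (Proposition 3.1). Cheeger [9] proved that theorem on PI spaces, that is, doubling spaces with a Poincaré inequality. A space on which its conclusion holds is a *Lipschitz differentiability space* (LDS). It is a *$Y$-LDS* if the conclusion holds for $Y$-valued functions. PI spaces admit every range with the Radon–Nikodým property (RNP) [10]. Conversely, a space admitting all these ranges is PI rectifiable [3, 11]: almost all of it is covered by countably many subsets of PI spaces.

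Schioppa [23] found an $\ell_2$-LDS which is not PI rectifiable, and asked how the ranges $\ell_1$ and $\ell_2$ compare. For each $s>2$, Bate and Wald [5] constructed a space admitting all $q$-uniformly convex ranges with $q<s$, but neither $\ell_q$ with $q>s$ nor any non-superreflexive range. They formulated the general question: *for which $Y$ and $Z$ is every $Y$-LDS a $Z$-LDS?*

The present paper shows that, for superreflexive $Y$, the answer is governed by finite-dimensional subspaces (Theorem 5.3). It is sufficient that $Z$ be crudely finitely representable in $Y$. It is necessary that $Z$ be crudely finitely representable in $\ell_p(Y)$ for every $p\in[1,\infty)$. The two conditions coincide if some $\ell_p(Y)$ is crudely finitely representable in $Y$. This settles the question for every $Z$ when $Y$ is $\ell_p$, $L_p$, a Schatten class $S_p$, or $L_p(Y_0)$ with $Y_0$ superreflexive, where $1<p<\infty$. For example, there is a compact doubling space whose admissible ranges are exactly the spaces isomorphic to subspaces of $L_4$-spaces. It admits $\ell_4$ and $\ell_2$, but neither $\ell_3$ nor $\ell_{3/2}$.

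The sufficient condition holds for arbitrary $Y$ if $Z$ is reflexive. Hence an LDS admitting one infinite-dimensional range admits $\ell_2$. This gives the missing implication in Schioppa's question. We do not treat the problem whether every LDS admits $\ell_2$ [8, Problem 1.10].

The necessary condition fails without superreflexivity. Theorem 5.6 provides a reflexive space $Y_*$ of type 2 such that every $Y_*$-LDS is PI rectifiable. The range previously known to have this effect, $(\bigoplus_k\ell_\infty^k)_{\ell_1}$, has trivial type and cotype; see [3] and [23, Section 1.4].

Section 2 collects definitions and known facts. Section 3 describes differentiability in terms of slopes and proves the sufficient condition. The test spaces are built in Section 4, and the main criteria are established in Section 5.

All Banach spaces are real and nonzero; see [1, 7] for standard facts about them. The closed unit ball is $\mathbb B$, and $B(x,r)$ is a closed ball in a metric space. We write $\alpha^+=\max(\alpha,0)$. The symbol $\lesssim$ denotes an inequality up to a constant factor, whose dependence is specified where it is used.

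## 2. Definitions

In this section, we fix the terminology and state the results on differentiability spaces that will be needed.

A metric measure space is a complete separable metric space $(X,d)$ with a Borel measure $\mu$ that is finite on balls. For $f:X\to Y$, put

$$\operatorname{Lip}f(x):=\limsup_{u\to x}\frac{\|f(u)-f(x)\|}{d(u,x)},\qquad \mathrm Mf(x):=\sup_{u\ne x}\frac{\|f(u)-f(x)\|}{d(u,x)}.$$

Upper limits at isolated points are zero. Both functions are Borel if $f$ is continuous.

Given a Lipschitz map $\varphi:X\to\mathbb R^n$, we call $f$ *differentiable* at $x$ if $\operatorname{Lip}(f-T\varphi)(x)=0$ for some linear map $T=Df(x):\mathbb R^n\to Y$. The space $X$ is an *LDS* if there are countably many *charts* $(U,\varphi)$, with Borel sets $U$ covering almost all of $X$, such that every real Lipschitz function has a unique derivative almost everywhere in each $U$. It is a *$Y$-LDS* if, in addition, every Lipschitz $f:X\to Y$ is differentiable almost everywhere. This does not depend on the charts [5, Lemma 2.6].

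The following facts are known. In (A) and (C), $X$ is an LDS.

**(A)** For every Borel set $A$ and almost every $x\in A$, one has $d(u,A)=o(d(u,x))$ as $u\to x$. Moreover, $\limsup_{r\downarrow0}\mu(B(x,2r))/\mu(B(x,r))<\infty$ almost everywhere [4]. Hence the Vitali covering theorem and the Lebesgue density theorem hold [13, Section 3.4].

Call a compact subset $K$ of a chart *regular* if $\mu(K)>0$ and, for some $\kappa,r_0>0$,

$$0<\mu(B(x,2r))\le\kappa\,\mu(B(x,r)),\qquad |a|\le\kappa\operatorname{Lip}(a\cdot\varphi)(x)$$

whenever $x\in K$, $0<r<r_0$ and $a\in\mathbb R^n$. By (A) and uniqueness of derivatives, every set of positive measure contains a regular compact set. Such a set is a doubling metric space. On it, $\|Df\|$ is bounded by a constant multiple of $\operatorname{Lip}f$ wherever $Df$ exists.

**(B)** A Lipschitz function from a doubling subset of a metric space into a Banach space extends to the whole metric space. Its Lipschitz constant increases by a factor depending only on the doubling constant [20].

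**(C)** Let $Z$ have the RNP and let $f:X\to Z$ be Lipschitz. On each chart there is a strongly measurable field of linear maps $T(x):\mathbb R^n\to Z$ such that $D(\lambda f)=\lambda T$ almost everywhere, for each $\lambda\in Z^*$.

Fact (C) follows from Bate's theorem that an $n$-dimensional chart splits into countably many pieces with $n$ independent Alberti representations [2, Theorem 6.6]; see also [3]. Indeed, by that theorem and the RNP, through almost every point pass $n$ curve fragments $\gamma_i$ along which $f$ and $\varphi$ are differentiable there, with $(\varphi\circ\gamma_i)'$ forming a basis. Define $T$ by $T(\varphi\circ\gamma_i)'=(f\circ\gamma_i)'$. The chain rule gives the identity, and Pettis' theorem gives measurability.

Finally, $Z$ is *crudely finitely representable* in $Y$, written $Z\prec Y$, if there is a $\Lambda$ such that every finite-dimensional subspace $E\subset Z$ admits a linear map $S:E\to Y$ with $\|z\|\le\|Sz\|\le\Lambda\|z\|$. If $Y$ is superreflexive and $Z\prec Y$, then $Z$ is reflexive.

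## 3. Slopes of vector-valued functions

In this section, the $Y$-LDS property is described in two ways, first by scalarization and then by a comparison of local and nonlocal slopes.

**3.1. Scalarization.** The slope of a real function $g$ is

$$|\nabla g|(x)=\limsup_{u\to x}\frac{(g(x)-g(u))^+}{d(u,x)}.$$

For a closed convex cone $C\subset Z$, the *upper slope* [6] of $f:X\to Z$ is

$${}^+|\nabla f|(x)=\limsup_{u\to x}\,d\Big(\frac{f(u)-f(x)}{d(u,x)},\,C\Big).$$

Let $C_1^*$ consist of the functionals of norm at most one that are nonnegative on $C$. Then $d(z,C)=\sup_{\lambda\in C_1^*}(-\lambda z)$. We assume that $C$ is normal, which implies $\|z\|\le\kappa_C\,(d(z,C)+d(-z,C))$ for some constant $\kappa_C$.

**Proposition 3.1.** *Let $X$ be an LDS, let $Z$ have the RNP, and let $C$ be normal. Then $X$ is a $Z$-LDS if and only if, for every Lipschitz $f:X\to Z$,*

$${}^+|\nabla f|=\operatorname*{ess\,sup}_{\lambda\in C_1^*}|\nabla(\lambda f)|\quad\text{almost everywhere}.\tag{1}$$

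*The right-hand side denotes the least almost everywhere upper bound of the family.*

*Proof.* The inequality $\ge$ always holds. On the separable closed span of $f(X)$, the formula for $d(z,C)$ needs only countably many functionals $\lambda_j$. At a nonisolated point of differentiability, a sequence of difference quotients realizing the upper slope has a norm convergent subsequence. If $z$ is its limit, then

$${}^+|\nabla f|(x)=d(z,C)\le\sup_j|\nabla(\lambda_jf)|(x).$$

This proves (1) on a $Z$-LDS.

Suppose that $f$ is not differentiable almost everywhere, and take $T$ from (C). For some $c>0$, we have $\operatorname{Lip}(f-T(x)\varphi)(x)>c$ on a set of positive measure. On a subset of positive measure, $T(x)$ is as close as we wish to a fixed $T_0$. Almost everywhere on that subset, all scalar slopes of $\pm(f-T_0\varphi)$ are uniformly small, while $\operatorname{Lip}(f-T_0\varphi)>c/2$. By normality, one of these two functions violates (1). ■

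**3.2. Local and nonlocal slopes.** The quantities $\operatorname{Lip}$ and $\mathrm M$ are the local and nonlocal upper slopes for the trivial cone $\{0\}$.

**Definition 3.2.** An LDS $X$ has a *$Y$-gap* if there are a Borel set $A$ with $0<\mu(A)<\infty$ and constants $c,L>0$ with the following property. For every $\varepsilon>0$, there is a Lipschitz $h:X\to Y$, with values in a finite-dimensional subspace, such that $\sup\|h\|\le\varepsilon$ and

$$\operatorname{Lip}h\le\varepsilon,\qquad c\le\mathrm Mh\le L$$

on $A$ outside a set of measure at most $\varepsilon$.

The next proof adds functions acting at separated scales, a device used in [2, 3].

**Proposition 3.3.** *An LDS with a $Y$-gap is not a $Y$-LDS.*

*Proof.* We may assume that $A$ is a regular compact set. Put $\theta_k=2^{-k-4}c$ for $k\geq1$, and $r_0=1$. Using the gap and Egorov's theorem, choose successively functions $h_k$, radii $0<r_k<r_{k-1}/2$ and compact sets $A_k\subset A$ such that

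- $\sup\|h_k\|\le\theta_kr_{k-1}$ and $\mu(A\setminus A_k)\le2^{-k-1}\mu(A)$;
- $c\le \mathrm Mh_k\le L$ on $A_k$;
- $\|h_k(u)-h_k(x)\|\le\theta_kd(u,x)$ whenever $x\in A_k$ and $d(u,x)\le r_k$.

The set $K=\bigcap A_k$ has positive measure. For $x\in K$,

$$\|h_k(u)-h_k(x)\|\le2\theta_kd(u,x)\quad\text{unless}\quad r_k<d(u,x)\le r_{k-1}.\tag{2}$$

For $a\in\{0,1\}^{\mathbb N}$, let $g_a=\sum a_kh_k$. By (2), $\mathrm Mg_a\le L+c/8$ on $K$.

For $x\in K$, let $u_k(x)$ be the first point of a fixed dense sequence at which the difference quotient of $h_k$ at $x$ has norm greater than $c/2$. By (2), $r_k<d(u_k(x),x)\le r_{k-1}$. The corresponding quotient of $g_a$ therefore has norm at least $3c/8$ if $a_k=1$, and at most $c/8$ if $a_k=0$.

Let $\xi_k(x)\in\mathbb R^n$ be the corresponding quotient of $\varphi$. It follows that $g_a$ is not differentiable at $x$ if

$$\forall m\ \ \exists k,l\ge m:\quad a_k=1,\quad a_l=0,\quad|\xi_k(x)-\xi_l(x)|<1/m.$$

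This is a Borel condition on $(a,x)$. Since $(\xi_k(x))$ has a convergent subsequence, for each $x$ it holds almost surely when the $a_k$ are independent fair bits. By Fubini's theorem, some $g_a$ is nondifferentiable almost everywhere on $K$.

Extend $g_a|_K$ to a Lipschitz function $f$ by (B). Since $\mathrm Mg_a$ is bounded on $K$, the norm $\|f(u)-g_a(u)\|$ is at most a constant times $d(u,K)$. By (A), $f$ is also nondifferentiable almost everywhere on $K$. ■

**Proposition 3.4.** *If $Z$ is reflexive, then an LDS without a $Z$-gap is a $Z$-LDS.*

*Proof.* Let $f:X\to Z$ be Lipschitz and let $K$ be a regular compact set. Apply (B) to the restrictions of $f$ to finer and finer finite nets of $K$, taking their linear spans as ranges. This gives functions $f_j:X\to Z$ with finite-dimensional ranges and a common Lipschitz constant $L$, converging to $f$ uniformly on $K$.

Each $f_j$ is differentiable almost everywhere, and $(Df_j)$ is bounded in the reflexive space $L_2(K;Z^n)$. By Mazur's lemma, after passing to convex combinations of tails, we may assume that $Df_j\to T$ almost everywhere on $K$. Then, almost everywhere,

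$$e(x):=\operatorname{Lip}(f-T(x)\varphi)(x)=\lim_j\operatorname{Lip}(f-f_j)(x).$$

It suffices to show that $e=0$ almost everywhere. Suppose that $A=\{x\in K:e(x)>c\}$ has positive measure for some $c>0$, and fix $\varepsilon>0$.

Choose $j$ such that $\|f_i-f_j\|<\varepsilon$ on $K$ for all $i\ge j$, and such that

$$\operatorname{Lip}(f-f_j)>c,\qquad \sup_{i\ge j}\operatorname{Lip}(f_i-f_j)\le\varepsilon$$

on $A$ outside a set of measure at most $\varepsilon/2$. For almost every remaining $x$, fact (A) provides a point $u\in K$ at which the difference quotient of $f-f_j$ has norm greater than $c$. The same holds for $f_i-f_j$ once $i$ is large. Fix an $i$ that works outside a further set of measure at most $\varepsilon/2$.

Compose $f_i-f_j$ with the radial retraction onto $\varepsilon\mathbb B$. The result is $4L$-Lipschitz and agrees with $f_i-f_j$ near $K$. Thus $X$ has a $Z$-gap, a contradiction. ■

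**Theorem 3.5.** *If $Z$ is reflexive and $Z\prec Y$, then every $Y$-LDS is a $Z$-LDS.*

*Proof.* Composing the functions of Definition 3.2 with embeddings of their finite-dimensional ranges turns a $Z$-gap into a $Y$-gap. Apply Propositions 3.3 and 3.4. ■

## 4. Test spaces

In this section, we construct a $Y$-LDS which encodes the inequalities satisfied by finite subsets of $Y$. Sheets are glued as in Laakso's spaces [18], and distances between them are shortened as in [19, 23, 5]. Uniform convexity controls the shortcuts, as in [23, 5]. The new feature is that the numbers of gluing points and shortcuts are the coefficients of an inequality valid in $Y$.

Let $Y$ be superreflexive. By Pisier's theorem [22], there are $q\in[2,\infty)$ and $\kappa_Y$ such that all $Y$-valued martingales satisfy

$$\sum_k\mathbb E\|m_k-m_{k-1}\|^q\le\kappa_Y\sup_k\mathbb E\|m_k\|^q.\tag{3}$$

Fix an integer $n>q$, and equip $\mathbb R^n$ with the maximum norm.

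**4.1. Patterns.** Let $V$ be a nonzero finite vector space over $\mathbb F_2$. An *edge* is any two-element subset $e=\{v,w\}$ of $V$. For a function $\psi$ on $V$, write $\|\partial_e\psi\|=\|\psi(v)-\psi(w)\|$.

A *scheme* consists of $V$, integers $\alpha_e\ge1$ and $\beta_e\ge0$, and rational numbers $\gamma_e>0$, such that

$$\sum_e\beta_e\|\partial_e\psi\|^n\le\sum_e\alpha_e\|\partial_e\psi\|^n\quad\text{for all }\psi:V\to Y.\tag{4}$$

There are countably many schemes. We attach a space to each of them.

List the nonzero elements of $V$ as $\sigma_1,\dots,\sigma_m$. The edge $e=\{v,v+\sigma_i\}$ has *label* $\sigma_i$ and *mesh* $s_e=2^{-i}$. Multiply all weights $\alpha_e,\beta_e$ by one positive integer so that $\alpha_e\ge s_e^{-n}$.

Choose pairwise disjoint $\mathbb Z^n$-periodic sets $P_e$ of *contacts* and $P_e'$ of *bridges*. They have $\alpha_e$ and $\beta_e$ points, respectively, in each unit lattice cube, all in its interior. We call all these points *gates* and require that

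- the first coordinate of every gate of $e$ is an odd multiple of $s_e/2$;
- $d(t,P_e)\le s_e$ for all $t\in\mathbb R^n$.

To achieve this, put one contact on the middle hyperplane of each grid cube of side $s_e$. Put the remaining gates anywhere on those hyperplanes, keeping all gates distinct. Fix $r_*>0$ such that the balls of radius $r_*$ about the gates are disjoint and lie in the respective unit cubes.

Multiply all $\gamma_e$ by one small positive factor, so that

$$\gamma_e<\min(r_*,2^{-m}),\qquad\sum_e\beta_e\gamma_e^n\le E_0.\tag{5}$$

The number $E_0>0$ is specified in the proof of Lemma 4.1. It does not depend on the $\gamma_e$.

Over $t\in\mathbb R^n$, give the edge $e$ the length

$$d_e(t):=\min\{d(t,P_e),\ \max(d(t,P_e'),\gamma_e)\},$$

where $d(t,\emptyset)=\infty$. Let $\rho_t(v,w)$ be the least $r\ge0$ such that $v$ and $w$ are joined by a path of edges with $d_e(t)\le r$. Each $\rho_t$ is an ultrapseudometric bounded by $1/2$, and $\rho_t(v,w)$ is 1-Lipschitz in $t$. Hence

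$$d((t,v),(t',v')):=\max\{|t-t'|,\rho_t(v,v'),\rho_{t'}(v,v')\}\tag{6}$$

is a pseudometric on $W=\mathbb R^n\times V$. The *pattern* is $W$ with the product $\nu$ of Lebesgue measure and the uniform probability on $V$.

Put $H(r)=\operatorname{span}\{\sigma_i:2^{-i}\le r\}$, so that $|H(2r)|\le2|H(r)|$. Gates with meshes $s>s'$ are at least $s'/2$ apart. Consequently,

$$\text{at most one label of mesh greater than }4r\text{ has a gate in }B(t,r).\tag{7}$$

Thus the $\rho_t$-ball of radius $r$ about $v$ contains $v+H(r)$ and has at most $8|H(r)|$ elements. It follows that

$$(2r)^n\frac{|H(r)|}{|V|}\le\nu(B(x,r))\le8(2r)^n\frac{|H(r)|}{|V|}.\tag{8}$$

In particular, all patterns have a common doubling constant.

**4.2. Estimates on a pattern.** We write $\nabla$ for differentiation in $t$. A Lipschitz function $g$ from a cube $Q$ to $Y$, with mean $g_Q$, satisfies

$$\|g(\zeta)-g_Q\|\lesssim\int_Q\|\nabla g(t)\|\,|t-\zeta|^{1-n}\,dt\qquad(\zeta\in Q).\tag{9}$$

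This is [12, Lemma 7.16] applied to scalarizations. Also, for measurable $0\le w\le1$,

$$\int w(t)\,|t-\zeta|^{1-n}\,dt\lesssim\Big(\int w^q\Big)^{1/n}.\tag{10}$$

To see this, split the integral at $|t-\zeta|=(\int w^q)^{1/n}$. Use $w\le1$ inside, and Hölder's inequality with $q<n$ outside. The constants in (9) and (10) depend only on $n$ and $q$.

**Lemma 4.1.** *Every 1-Lipschitz $h:W\to Y$ satisfies*

$$\frac1{|V|}\sum_e\sum_{\zeta\in P_e'}\|\partial_eh(\zeta,\cdot)\|^n\lesssim\int_W\|\nabla h\|^q\,d\nu,$$

*with a constant depending only on $n$ and $q$.*

*Proof.* It suffices to work over one unit lattice cube $Q$. Let $\psi(v)$ be the mean of $h(\cdot,v)$ over $Q$, and put

$$E=\sum_v\int_Q\|\nabla h(t,v)\|^q\,dt,\qquad S=\sum_v\sum_{\zeta}\|h(\zeta,v)-\psi(v)\|^n,$$

where $\zeta$ runs over all gates in $Q$. By (9) and (10),

$$\|h(\zeta,v)-\psi(v)\|\lesssim\Big(\int_{B(\zeta,r_*)}\|\nabla h(t,v)\|^q\,dt\Big)^{1/n}+r_*^{1-n}E^{1/q}.$$

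The balls are disjoint. Hence $S\lesssim E+\kappa'E^{n/q}$, where $\kappa'$ depends on $n$, $|V|$, $r_*$ and the number of gates, but not on the $\gamma_e$. Since $n>q$, we can choose $E_0>0$ with $\kappa'E_0^{n/q-1}\le1$.

If $E\le E_0$, then $S\lesssim E$. At each contact of $e$, the values of $h$ on the two ends of $e$ agree. Therefore $\sum_e\alpha_e\|\partial_e\psi\|^n\le2^{n-1}S$. By (4),

$$\sum_e\sum_{\zeta\in P_e'\cap Q}\|\partial_eh(\zeta,\cdot)\|^n\le3^{n-1}\Big(S+\sum_e\beta_e\|\partial_e\psi\|^n\Big)\lesssim E.$$

If $E>E_0$, the Lipschitz condition and (5) bound the same sum by $\sum_e\beta_e\gamma_e^n<E$. ■

**Lemma 4.2.** *For every $c\in(0,1)$ and every 1-Lipschitz $h:W\to Y$,*

$$\nu\{\mathrm Mh>c\}\lesssim\int_W\|\nabla h\|^q\,d\nu,$$

*with a constant depending only on $c$, $n$ and $q$.*

*Proof.* Assume that the integral is finite, and set

$$\tau=\|\nabla h\|^q\nu+\frac1{|V|}\sum_e\sum_{\zeta\in P_e'}\sum_{v\in e}\|\partial_eh(\zeta,\cdot)\|^n\,\delta_{(\zeta,v)}.$$

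Let $x=(t,v)$ and $x'=(t',v')$ satisfy $\|h(x')-h(x)\|>cr$, where $r=d(x,x')$. We claim that

$$r^n|H(r)|/|V|\lesssim\tau(B(x,8r)).\tag{11}$$

By (7), there are two possibilities. Either $v'\in v+H(4r)$, or there is an edge $e=\{w,w'\}$ with $d_e(t)\le r$, $w\in v+H(4r)$ and $v'\in w'+H(4r)$.

Put $k=\lceil\log_2(16/c)\rceil$. Each element of $H(4r)$ is the sum of an element of $H(cr/4)$ and at most $k$ labels of mesh at most $4r$. Every edge with such a label has a contact in $B(t,4r)$. We can therefore pass from $x$ to $x'$, staying over $B(t,4r)$, by

- at most two changes of sheet by elements of $H(cr/4)$;
- at most $2k$ crossings at contacts, and at most one further crossing at a gate of $e$;
- at most $2k+2$ moves within a single sheet.

All sheets used are within $\rho_t$-distance $4r$ of $v$. The changes of the first kind alter $h$ by at most $cr/2$ in total, and crossings at contacts do not alter it. So a move within a sheet, or a crossing at a bridge, alters $h$ by more than $\theta r$, where $\theta=c/(4k+6)$.

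Suppose it is a move within the sheet $\bar v$. The same move alters $h$ by at least $\theta r/2$ on every sheet in $\bar v+H(\theta r/4)$. By (9) and (10), on each of them $r^n\lesssim\int_{B(t,4r)}\|\nabla h\|^q$. There are at least $\theta|H(r)|/8$ such sheets, which gives (11).

Suppose it is a crossing at a bridge. Then $\theta r<\gamma_e<2^{-m}$. Hence $H(\theta r)=\{0\}$ and $|H(r)|\le2/\theta$. The atom of $\tau$ at this bridge has mass at least $(\theta r)^n/|V|$, which again gives (11).

By (8) and (11), every point of $\{\mathrm Mh>c\}$ is the centre of a ball $B$ with $\nu(B)\lesssim\tau(B)$. The measure $\tau$ is finite by Lemma 4.1, so the radii are bounded. The $5r$-covering lemma and doubling give $\nu\{\mathrm Mh>c\}\lesssim\tau(W)$. Lemma 4.1 completes the proof. ■

**4.3. The space $X_n$.** List the patterns as $W_k=\mathbb R^n\times V_k$, $k\geq1$, repeating each infinitely often. We rescale $W_k$ by a power of two $\delta_k$, and denote its rescaled set of gates by $G_k$.

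Start with $\delta_1=R_1=1$. Given $\delta_k$, choose $0<R_{k+1}\le R_k/2$ such that

$$\mathcal L^n\{t\in[0,1]^n:d(t,G_k)\le R_{k+1}\}\le2^{-k}.\tag{12}$$

Then choose $\delta_{k+1}\le2^{-k-1}R_{k+1}$ smaller than all rescaled meshes of $W_k$.

On $\Omega=\prod_kV_k$, put

$$\rho_t(\omega,\omega')=\sup_k\delta_k\,\rho^{(k)}_{t/\delta_k}(\omega_k,\omega_k'),$$

where $\rho^{(k)}$ belongs to $W_k$. Define $d$ on $\mathbb R^n\times\Omega$ by (6). Let $\mu$ be the product of Lebesgue measure and the uniform product probability. Let $X_n$ be the metric quotient of $[0,1]^n\times\Omega$, with the image measure. Identifications occur only over the countable set $\bigcup G_k$, so we keep the notation $(t,\omega)$ for its points.

The space $X_n$ is compact, since $d$ is continuous in the product topology. Its measure is doubling. Indeed, distinct labels from all patterns have rescaled meshes that are distinct powers of two, so (7) holds for all patterns together. As in (8), $\mu(B(x,r))$ is comparable to $\min(r,1)^n$ times the probability of $\prod_kH_k(r/\delta_k)$. That probability at most doubles when $r$ does.

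**Proposition 4.3.** *$X_n$ is a $Y$-LDS, with the chart $\varphi(t,\omega)=t$.*

*Proof.* Let $f:X_n\to Y$ be Lipschitz. After applying (B), a cutoff in $t$ and a normalization, we may assume that $f$ is 1-Lipschitz and compactly supported on $\mathbb R^n\times\Omega$.

Let $f_k$ be its average over the coordinates $\omega_j$ with $j>k$, and let $h_k=f_k-f_{k-1}$. Then $\|f-f_k\|\le\delta_{k+1}$. For almost every $t$, the partial derivatives of the $f_k$ are bounded martingales in $\omega$. By (3),

$$\sum_k\int\|\nabla h_k\|^q\,d\mu<\infty.$$

With $\omega_1,\dots,\omega_{k-1}$ fixed, $h_k$ is 2-Lipschitz on the rescaled pattern $W_k$. Let $M_k(x)$ be its nonlocal slope on that pattern. Lemma 4.2 is invariant under rescaling. Together with the Borel–Cantelli lemma, it gives $M_k\to0$ almost everywhere.

Thus almost every $x=(t,\omega)\in X_n$ has the following properties:

- $M_k(x)\to0$;
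- $\min_{j<k}d(t,G_j)>R_k$ for all large $k$, by (12);
- $f(\cdot,\omega)$ is Fréchet differentiable at $t$, since $Y$ is reflexive.

Let $x'=(t',\omega')$ be at distance $r\in(R_{k+1},R_k]$ from $x$, with $k$ large. The second property forces $\omega_j'=\omega_j$ for $j<k$. Hence

$$\|f(t',\omega')-f(t',\omega)\|\le2\delta_{k+1}+\|h_k(t',\omega')-h_k(t',\omega)\|\le(2^{-k}+2M_k(x))\,r.$$

The right-hand side is $o(r)$, so the derivative along the sheet is a derivative on $X_n$. Moving within the sheet shows that it is unique. Real functions are covered because $Y$ contains a line. ■

**Proposition 4.4.** *If $X_n$ is a $Z$-LDS, then there is a $D\ge1$ such that, for all weights as in (4) and all $F:V\to Z$,*

$$\sum_e\beta_e\|\partial_eF\|^n\le D\sum_e\alpha_e\|\partial_eF\|^n.\tag{13}$$

*Proof.* Suppose that no $D$ works. By Proposition 3.3, it is enough to produce a $Z$-gap. Fix $\varepsilon\in(0,1)$, and take a violation of (13) with $D$ large in terms of $\varepsilon$ and $n$.

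We may assume that $F$ is injective and $F(0)=0$. Choose rational $\gamma_e$ with

$$\|\partial_eF\|\le\gamma_e\le2\|\partial_eF\|.$$

Consider the pattern of this scheme, rescaling $F$ together with the $\gamma_e$. Define

$$g(t,v)=F(v)-\frac12\sum_{w\ne v}\Big(1-\frac{d(t,P_{\{v,w\}})}{\gamma_{\{v,w\}}}\Big)^+\big(F(v)-F(w)\big).$$

By (5), at most one summand is nonzero at any point. So $g$ is $\frac12$-Lipschitz in $t$ and takes values in $\operatorname{conv}F(V)$, a set of diameter at most $\gamma:=\max_e\gamma_e$.

We also have $\|g(t,v)-g(t,w)\|\le\rho_t(v,w)$ for $v\neq w$. This is clear if $\rho_t(v,w)\ge\gamma$. Otherwise exactly one gate is within distance $\gamma$ of $t$. It belongs to $e=\{v,w\}$, and $\rho_t(v,w)=d_e(t)$. If it is a bridge, the difference has norm $\|\partial_eF\|\le\gamma_e\le d_e(t)$. If it is a contact, the norm is at most $d(t,P_e)=d_e(t)$. Hence $g$ is 2-Lipschitz on $W$.

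Consider the periodic sets

$$\mathcal A=\{(t,v):d(t,P_e)\le\gamma_e\text{ for some }e\ni v\},\qquad \mathcal B=\{(t,v):d(t,P_e')\le\gamma_e\text{ for some }e\ni v\}.$$

Their measures per period are

$$a=\frac2{|V|}\sum_e\alpha_e(2\gamma_e)^n,\qquad b=\frac2{|V|}\sum_e\beta_e(2\gamma_e)^n,$$

so $0<a\le2^nb/D$ and $b\le1$. Almost everywhere outside $\mathcal A$, the function $g$ is locally constant. At each point of $\mathcal B$, changing $v$ to the other end of $e$ gives a difference quotient of norm at least $1/2$.

Let $N=\lceil b^{-1}\ln(4/\varepsilon)\rceil$. For occurrences $k_1<\dots<k_N$ of this pattern, put

$$g_j(t,\omega)=\delta_{k_j}\,g(t/\delta_{k_j},\omega_{k_j}),\qquad h=\sum_{j=1}^Ng_j.$$

Let $\mathcal B_j\subset X_n$ be the corresponding copy of $\mathcal B$. We choose the $k_j$ and radii $\varepsilon=r_0>r_1>\dots>r_N>0$ successively, so that

1. $\sup\|g_j\|\le r_{j-1}/N$;
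2. $g_j$ is constant on $B(x,r_j)$ for all $x$ outside a set of measure at most $2a$;
3. the complement of $\bigcup_j\mathcal B_j$ has measure at most $(1-b)^N+\varepsilon/4$.

The last condition can be met because $\mu(S\cap\mathcal B_j)\to b\mu(S)$ as $k_j\to\infty$, for each fixed measurable $S$. Indeed, equality eventually holds if $S$ is the product of a dyadic cube and a cylinder set.

Let $x\in\bigcup_j\mathcal B_j$ lie outside the exceptional sets of condition 2. Then $h$ is constant on $B(x,r_N)$. If $r_j<d(u,x)\le r_{j-1}$, the terms preceding $g_j$ have equal values at $u$ and $x$. The term $g_j$ changes by at most $2d(u,x)$, and so does the sum of the later terms. Distances greater than $r_0$ are covered by $\sup\|h\|\le\varepsilon$. Thus $\operatorname{Lip}h(x)=0$ and $\mathrm Mh(x)\le4$. If $x\in\mathcal B_j$, changing the single coordinate $\omega_{k_j}$ affects only $g_j$, and shows that $\mathrm Mh(x)\ge1/2$.

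The excluded points have measure at most

$$2aN+\varepsilon/2\le2^{n+1}\big(1+\ln(4/\varepsilon)\big)/D+\varepsilon/2\le\varepsilon$$

for $D$ large. This is a $Z$-gap with $A=X_n$, $c=1/2$ and $L=4$. ■

## 5. Criteria in terms of finite representability

In this section, inequality (13) is converted into linear information, and the role of superreflexivity is examined.

**5.1. Main criterion.** The first lemma combines the duality argument of [21] with linearization in ultrapowers [14]. The second is a finite-dimensional form of the Kadec–Pełczyński argument [17].

**Lemma 5.1.** *Let $Y$ and $n$ be as in Section 4. If the conclusion of Proposition 4.4 holds, then $Z\prec\ell_n(Y)$.*

*Proof.* Let $F:V\to Z$ be injective, and put $z_e=\|\partial_eF\|^n$. The vectors $(\|\partial_e\Psi\|^n)_e$, with $\Psi:V\to\ell_n(Y)$, form a convex cone $\mathcal K$. We claim that its closure meets the box $\prod_e[z_e,Dz_e]$.

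Otherwise some linear form, with coefficients $\eta_e$, is nonnegative on $\mathcal K$ and negative on the box. The weights $\alpha_e=\eta_e^+$ and $\beta_e=(-\eta_e)^+$ then satisfy (4), while $D\sum\alpha_ez_e<\sum\beta_ez_e$. Slightly increase the $\alpha_e$ to positive rationals, slightly decrease the nonzero $\beta_e$ to rationals, and clear denominators. This contradicts (13).

Thus all finite subsets of $Z$ embed into $\ell_n(Y)$ with distortion at most $(4D)^{1/n}$. Each finite-dimensional $E\subset Z$ therefore embeds, with the same distortion, into an ultrapower of $\ell_n(Y)$. This ultrapower is reflexive, because $\ell_n(Y)$ is superreflexive. The embedding is therefore differentiable somewhere, and its derivative is a linear embedding with no greater distortion. Finally, an ultrapower of a space is finitely representable in that space. ■

**Lemma 5.2.** *If $Z\prec\ell_n(Y)$ and $Z$ has cotype $s<n$, then $Z\prec\ell_p(Y)$ for all $p\in[1,n]$.*

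*Proof.* Let $E\subset\ell_n(Y)$ be one of the uniformly isomorphic copies of finite-dimensional subspaces of $Z$. There is a $\kappa$, independent of $E$, such that any unit vectors $z^1,\dots,z^m\in E$ satisfy

$$\max_\pm\Big\|\sum_j\pm z^j\Big\|\ge m^{1/s}/\kappa.$$

Choose $m$ with $m^{1/n}+1<m^{1/s}/\kappa$, and $\varepsilon>0$ with $m^2(m\varepsilon)^{1/n}\le1$. We claim that some probability vector $(\pi_i)$ satisfies

$$\sum_i\pi_i^{1-1/n}\|z_i\|\ge\varepsilon\|z\|\quad\text{for all }z=(z_i)\in E.\tag{14}$$

Suppose not, and start with any unit vector $z^1$. Given $z^1,\dots,z^j$, choose a unit vector $z^{j+1}$ violating (14) for $\pi_i=j^{-1}\sum_{l\le j}\|z_i^l\|^n$. For $l<j\le m$, we obtain

$$\sum_i\min(\|z_i^l\|,\|z_i^j\|)^n\le\sum_i\|z_i^l\|^{n-1}\|z_i^j\|\le m\varepsilon.$$

Nonnegative numbers satisfy $\sum_ja_j\le\max_ja_j+\sum_{l<j}\min(a_l,a_j)$. Applying this in each coordinate gives $\|\sum_j\pm z^j\|\le m^{1/n}+1$ for all signs, a contradiction.

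Now map $z$ to $(\pi_i^{1/p-1/n}z_i)_{i:\pi_i>0}\in\ell_p(Y)$. The norm of the image is the $L_p(\pi)$-norm of $i\mapsto\pi_i^{-1/n}\|z_i\|$. It lies between the $L_1(\pi)$-norm and the $L_n(\pi)$-norm, hence between $\varepsilon\|z\|$ and $\|z\|$. ■

**Theorem 5.3.** *Let $Y$ be superreflexive and $p\in[1,\infty)$. There is a compact $Y$-LDS $X_{Y,p}$, with a doubling measure, for which the following holds. For a Banach space $Z$, consider the conditions:*

(i) *$Z\prec Y$;*

(ii) *every $Y$-LDS is a $Z$-LDS;*

(iii) *$X_{Y,p}$ is a $Z$-LDS;*

(iv) *$Z\prec\ell_p(Y)$.*

*Then* (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii) $\Rightarrow$ (iv). *If $\ell_p(Y)\prec Y$, all four conditions are equivalent.*

*Proof.* Take $q$ from (3) and an integer $n>\max(p,q)$. Let $X_{Y,p}$ be the disjoint union of $X_n$ and $X_{n+1}$, with distance one between points of different parts. It is compact, its measure is doubling, and it is a $Y$-LDS by Proposition 4.3. This gives (ii) $\Rightarrow$ (iii).

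Condition (i) makes $Z$ reflexive, so (ii) follows from Theorem 3.5.

Assume (iii). By Proposition 4.4 and Lemma 5.1, both $Z\prec\ell_n(Y)$ and $Z\prec\ell_{n+1}(Y)$. By (3), $Y$ has cotype $q$. Hence $\ell_n(Y)$ has cotype $n$, and so does $Z$. Lemma 5.2, with exponent $n+1$, gives (iv). The last assertion follows from the transitivity of $\prec$. ■

By Proposition 3.1, when $Z$ has the RNP and both ranges carry normal cones, condition (ii) says that the slope formula (1) passes from $Y$ to $Z$ on every LDS.

**Corollary 5.4.** (a) *Let $1<p<\infty$. Every $\ell_p$-LDS is a $Z$-LDS if and only if $Z$ is isomorphic to a subspace of an $L_p$-space. One compact doubling $\ell_p$-LDS excludes all other $Z$.*

(b) *Let $1<p<\infty$ and $1\le s<\infty$. Every $\ell_p$-LDS is an $\ell_s$-LDS if and only if $s=p$, $s=2$ or $p<s<2$.*

(c) *Every $\ell_1$-LDS is an $\ell_s$-LDS for $1<s\le2$. If $Y$ is any infinite-dimensional Banach space, every $Y$-LDS is an $\ell_2$-LDS.*

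*Proof.* We have $\ell_p(\ell_p)=\ell_p$. Ultrapowers of $\ell_p$ are $L_p$-spaces, and $L_p$-spaces are finitely representable in $\ell_p$. So Theorem 5.3 gives (a). Part (b) follows from the classical list of the spaces $\ell_s$ that embed into $L_p$ [1, Section 6.4]. Part (c) follows from Theorem 3.5, using that list for $L_1$ and Dvoretzky's theorem. ■

**5.2. Ranges that are not superreflexive.** James [16] constructed a nonreflexive space $J$ of type 2. Let $\tau$ be its type 2 constant, defined with second moments. Choose finite-dimensional spaces $E_k$ with type 2 constant at most $\tau$, dense in each dimension among all such spaces for the Banach–Mazur distance. Repeat each of them infinitely often, and put

$$Y_*=\Big(\bigoplus_kE_k\Big)_{\ell_2}.$$

This space is reflexive, has type 2, and is isometric to $\ell_2(Y_*)$.

**Lemma 5.5.** *Let $S$ be a finite set, let $\xi_1,\dots,\xi_m:S\to\mathbb R^n$, and let $\eta>0$. Suppose that, for each $i\le n$, there is a linear order on $S$ in which every coordinate function $\xi_j^i$ has supremum norm plus total variation at most $\eta$. Then there are $y_j\in Y_*$ with*

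$$c_n\le\|y_j\|\le1,\qquad\Big\|\sum_j\xi_j^i(s)\,y_j\Big\|\le\eta\quad(s\in S,\ i\le n),$$

*where $c_n=\frac12(4n+1)^{-1/2}$.*

*Proof.* We may assume that $\eta=1$. Since $J$ is not reflexive, there are $x_k\in J$ and $x_l^*\in J^*$, of norm at most one, with $x_l^*(x_k)=1/2$ for $l\le k$ and $x_l^*(x_k)=0$ otherwise [15].

For each $i$, list $S$ in the $i$th order as $s_1,s_2,\dots$. Put $x^i(s_k)=x_k$ and

$$\lambda_j^i=2\sum_l\big(\xi_j^i(s_l)-\xi_j^i(s_{l-1})\big)x_l^*,\qquad \xi_j^i(s_0):=0.$$

Then $\|\lambda_j^i\|\le2$ and $\lambda_j^i(x^i(s))=\xi_j^i(s)$. Give $\mathbb R^m$ the quotient norm induced by the surjection

$$\ell_2^n(J)\oplus_2\ell_2^m\to\mathbb R^m,\qquad (w_1,\dots,w_n,a)\mapsto\Big(a_j+\sum_i\lambda_j^i(w_i)\Big)_j.$$

The type 2 constant of the quotient is at most $\tau$. Its basis vectors have norms between $(4n+1)^{-1/2}$ and $1$. Each vector $(\xi_j^i(s))_j$ has norm at most one, being the image of $x^i(s)$ placed in the $i$th summand. Embed the quotient into $Y_*$ by a contraction of distortion at most two, and let the $y_j$ be the images of the basis vectors. ■

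**Theorem 5.6.** *Every $Y_*$-LDS is a $Z$-LDS for every Banach space $Z$ with the RNP. In particular, it is PI rectifiable.*

*Proof.* The second statement follows from the first by [3, 11]. Let $X$ be an LDS, and suppose that a Lipschitz $f:X\to Z$ is not differentiable almost everywhere. We construct a $Y_*$-gap. As in [3], we add layers of scalar functions with vector coefficients, which here come from Lemma 5.5.

Take $T$ from (C), and a countable set of unit functionals $\lambda$ that norms the span of $f(X)$ and the ranges of the $T(x)$. After rescaling $f$, we find a regular compact set $A$ and $c\in(0,1/2)$ such that $T$ is continuous on $A$ and, for all $x\in A$,

- $D(\lambda f)(x)=\lambda T(x)$ for each chosen $\lambda$;
- $f-T(x)\varphi$ is 1-Lipschitz, and $\operatorname{Lip}(f-T(x)\varphi)(x)>c$.

Fix $\varepsilon>0$ and a small $\eta\in(0,1/2)$. Implied constants below depend only on $A$ and $\varphi$.

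*Step 1: bumps.* For $x\in A$, there are points $u$, with $r=d(u,x)$ arbitrarily small, and chosen functionals $\lambda$ such that $g=\lambda(f-T(x)\varphi)$ satisfies $|g(u)-g(x)|>cr$. Define the *bump*

$$b=\min\{|g-g(x)|,\ (r-\eta\, d(\cdot,x))^+\}.$$

Its *ball* is $B(x,r/\eta)$ and its *core* is $B(x,r)$. The bump is 1-Lipschitz, takes values in $[0,r]$, and vanishes outside its ball. For small $r$, continuity of $T$ gives $\operatorname{Lip}b\le\eta$ on $A$; we use only such bumps. Since $b(x)=0$ and $b(u)\ge cr$, for every $x'$ in the core there is $u'\in\{x,u\}\setminus\{x'\}$ with

$$|b(u')-b(x')|\ge(c/3)\,d(u',x').\tag{15}$$

*Step 2: layers.* By regularity, there is a $\theta\in(0,1)$, depending on $A$ and $\eta$, such that the core of every sufficiently small bump has at least $4\theta$ times the measure of its ball. Fix $N\geq1$ with $(1-\theta)^N\mu(A)\le\varepsilon/2$. Starting from $A_0=A$ and $r_0=1$, we construct finite families of bumps $\mathcal F_k$, compact sets $A_k\subset A_{k-1}$ and radii $0<r_k<r_{k-1}$, for $k=1,\dots,N$.

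Let $U$ be the part of $A$ not covered by earlier cores. Consider bumps centred at density points of $U$, whose balls have radius at most $r_{k-1}/(2N)$ and whose cores have at least half their measure in $U$. By Vitali's theorem, finitely many of them have disjoint balls covering at least half the measure of $U$. These form $\mathcal F_k$. Their cores cover at least the fraction $\theta$ of $U$.

Approximate each $Db$, $b\in\mathcal F_k$, by a finitely valued Borel function $\xi_b$ on $A$ that vanishes outside the ball of $b$ and satisfies $|\xi_b|\lesssim\eta$. The *$k$th mark* of a point $x$ is $(b,\xi_b(x))$ if $x$ lies in the ball of $b\in\mathcal F_k$. It is *empty* if there is no such $b$.

If the approximation is close enough, inner regularity and Egorov's theorem give $A_k$ and $r_k$ with the following properties. First, $\mu(A_{k-1}\setminus A_k)\le\varepsilon/(2N)$. Second, points of $A_k$ at distance at most $r_k$ have the same $k$th mark. Third, for $x\in A_k$ and $d(u,x)\le r_k$,

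$$\sum_{b\in\mathcal F_k}\big|b(u)-b(x)-\xi_b(x)\cdot(\varphi(u)-\varphi(x))\big|\le\frac\eta N\,d(u,x).\tag{16}$$

*Step 3: coefficients.* Let $S$ consist of the sequences of $N$ marks of points of $A_N$, together with all sequences obtained from them by replacing a final segment with empty marks. Each $\xi_b$ defines a function on $S$.

Fix a coordinate $i$. Order the $k$th marks first by their bump and then by the $i$th coordinate of their vector, with the empty mark first and ties broken arbitrarily. Order $S$ lexicographically.

For $b\in\mathcal F_k$, all points of $A_N$ in the ball of $b$ share their first $k-1$ marks, because the ball has diameter at most $r_{k-1}$. So the sequences whose $k$th mark involves $b$ form an interval of $S$. The function $\xi_b^i$ is monotone on this interval and zero elsewhere. Its supremum norm plus variation is therefore $\lesssim\eta$. Lemma 5.5 provides $y_b\in Y_*$ with $c_n\le\|y_b\|\le1$ and

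$$\Big\|\sum_{j\le k}\sum_{b\in\mathcal F_j}\xi_b^i(x)\,y_b\Big\|\lesssim\eta\qquad(x\in A_N,\ k\le N,\ i\le n).\tag{17}$$

*Step 4: the gap.* Put $h_k=\sum_{b\in\mathcal F_k}b\,y_b$ and $h=\sum_kh_k$. Each $h_k$ is 2-Lipschitz, and $\sup\|h_k\|\le\eta r_{k-1}/(2N)$. In particular, $\sup\|h\|\le\eta/2$.

Let $x\in A_N$ and $r_k<d(u,x)\le r_{k-1}$. Apply (16) and (17) to the layers before the $k$th, and the supremum bound to those after it. This gives

$$\big\|h(u)-h(x)-(h_k(u)-h_k(x))\big\|\lesssim\eta\,d(u,x).\tag{18}$$

If $d(u,x)\le r_N$ or $d(u,x)>r_0$, the same estimate holds without the terms $h_k$. Hence $\operatorname{Lip}h(x)\lesssim\eta$, and $\mathrm Mh(x)\le3$ for small $\eta$.

Suppose also that $x$ is in the core of some $b\in\mathcal F_k$, and take $u'$ from (15). Both points lie in the ball of $b$, so $d(u',x)\le r_{k-1}$ and

$$\|h_k(u')-h_k(x)\|\ge(c_nc/3)\,d(u',x).$$

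For small $\eta$, inequalities (15) and (16) exclude $d(u',x)\le r_k$. Thus (18) gives $\mathrm Mh(x)\ge c_nc/6$.

These estimates hold on $A$ outside a set of measure at most $\varepsilon$. Taking $\eta$ small in terms of $\varepsilon$, we obtain a $Y_*$-gap. By Proposition 3.3, $X$ is not a $Y_*$-LDS. ■

The reflexive space $Z=(\bigoplus_k\ell_\infty^k)_{\ell_2}$ does not have type 2, so it is not crudely finitely representable in $\ell_2(Y_*)$. Hence the implication (ii) $\Rightarrow$ (iv) of Theorem 5.3 fails for the reflexive space $Y_*$ and $p=2$.

## 6. Conclusion

For a superreflexive range $Y$ with $\ell_p(Y)\prec Y$ for some $p\in[1,\infty)$, differentiability of $Y$-valued Lipschitz functions implies differentiability on the same domain for exactly those ranges that are crudely finitely representable in $Y$. The same criterion governs the slope formula (1) among normally ordered ranges with the RNP. For other superreflexive $Y$, Theorem 5.3 gives a sufficient and a necessary condition. We leave open whether $Z\prec\ell_p(Y)$ for all $p\in[1,\infty)$ is always sufficient. Theorem 5.6 shows that a criterion covering all reflexive ranges must take a different form.
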